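\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\allowdisplaybreaks

\begin{document}

\title{On the Limits of Scenario Aggregation for Min-Max Regret Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging the $K$ scenarios of a min-max regret problem in $m$ groups gives a $\lceil K/m\rceil$-approximation. We ask what $m$ aggregated scenarios can achieve when $K$ is much larger than the number $n$ of variables, and when arbitrary convex combinations of scenarios are allowed.

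For $m\le n$, we show that the best guarantee over all binary problems is $\min\{K/m,\,n/\sqrt m\}$, up to rounding and a factor $\mathcal O(\log^3(2m))$. The upper bound follows by averaging a suitable list of at most $2(n+1)$ scenarios. Our main result is the lower bound. It is given by a single, specially constructed instance on which every aggregation fails, even if it is chosen with full knowledge of the feasible set. With the rank of the scenario matrix in place of $n$, the same trade-off holds for both min-max and min-max regret.
\end{abstract}

\section{Introduction}

Let $\X\subseteq\{0,1\}^n$ be a nonempty set of feasible solutions, and let $c_1,\dots,c_K\in\R^n_{\ge0}$ be a list of cost scenarios. With $opt(c)=\min_{x\in\X}c^tx$, each solution $x$ has a \emph{regret vector} $r_x\in\R^K_{\ge0}$, given by $r_x(i)=c_i^tx-opt(c_i)$. The min-max regret problem is
\[ \min_{x\in\X}\max_{i\in[K]} r_x(i). \]
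Dropping the terms $opt(c_i)$ gives the min-max problem. Both are typically NP-hard, see the surveys \cite{ABV,KZ}.

Optimizing for the average scenario is a $K$-approximation for both problems \cite{ABV}. Chassein and Goerigk \cite{CG} average in $m$ groups of equal size and obtain the factor $K/m$. For regret, they average the values $opt(c_i)$ together with the costs, and call the result a generalized min-max regret problem. We study this construction with arbitrary weights. An \emph{$m$-aggregation} consists of probability vectors $\lambda^1,\dots,\lambda^m$ on $[K]$, and its aggregated problem is
\[ \min_{x\in\X}\max_{j\in[m]}\ip{\lambda^j}{r_x}
 =\min_{x\in\X}\max_{j\in[m]}\big(\overline c_j^{\,t}x-b_j\big), \tag{A} \]
where $\overline c_j=\sum_i\lambda^j(i)c_i$ and $b_j=\sum_i\lambda^j(i)\,opt(c_i)$. Let $\alpha(n,K,m)$ be the infimum of all $\alpha\ge1$ such that every instance with $n$ variables and $K$ scenarios has an $m$-aggregation for which all optimal solutions of (A) are $\alpha$-approximations.

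The tight example in \cite{CG} uses a particular grouping, and it has more variables than scenarios. When scenarios are observed data, $K$ may be far larger than $n$. Since the regret vectors span a space of dimension at most $n+1$, one might hope that good weights replace $K/m$ by about $n/m$. We show that they cannot, and that the right quantity is $n/\sqrt m$. There is an absolute constant $\kappa>0$ such that
\begin{equation}\label{main}
\kappa\min\Big\{\frac Km,\ \frac{n}{\sqrt m\,\log^3(2m)}\Big\}
\le\alpha(n,K,m)\le
\min\Big\{\Big\lceil\frac Km\Big\rceil,\ \frac{3(n+1)}{\sqrt m}\Big\}
\end{equation}
for all $K$ and all $m\le n$. Logarithms are binary. Thus, for $K\le n\sqrt m/\log^3(2m)$, no choice of weights improves the worst-case guarantee of an arbitrary balanced grouping by more than a constant factor. For $K$ well beyond $n\sqrt m$, the choice matters. Table~\ref{results} gives an overview.

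\begin{table}[htbp]
\centering
\begin{tabular}{l|c|c|c}
Setting & UB from \cite{CG} & New UB & New LB\\
\hline
Regret, $n$ variables & $\lceil K/m\rceil$ & $3(n+1)/\sqrt m$ & $\Omega\big(n/(\sqrt m\log^3(2m))\big)$\\
Regret, rank $d$ & $\lceil K/m\rceil$ & $3(d+1)/\sqrt m$ & $\Omega\big(d/(\sqrt m\log^3(2m))\big)$\\
Min-max, rank $d$ & $\lceil K/m\rceil$ & $3d/\sqrt m$ & $\Omega\big(d/(\sqrt m\log^3(2m))\big)$
\end{tabular}
\caption{Guarantees of $m$-aggregations for $m\le n$ and $m\le d$, respectively. The rank is that of the scenario matrix. The lower bounds require $K\ge n\sqrt m$ and $K\ge d\sqrt m$, respectively.}\label{results}
\end{table}

Several later papers optimize the weights for min-max problems, for one scenario \cite{G}, for several \cite{GK}, and with the help of the feasible set \cite{FGK}. Their guarantees depend on the instance, and the a priori bound in \cite{GK} is again $\lceil K/m\rceil$. The element-wise worst case is an $n$-approximation for min-max \cite{G}, but that argument does not apply to regret. For regret, aggregation has been extended to ordered weighted averaging \cite{BGKZ}, lossless reduction to extreme scenarios is studied in \cite{BHS}, and a center of symmetry, if there is one, gives a 2-approximation \cite{Conde}. We know of no earlier analysis of (A) in terms of $n$ and $m$.

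The two ends of our upper bound correspond to known facts of convex geometry. For $m=1$, this is the Minkowski--Radon bound on the asymmetry of a convex body (see \cite{Gr}). For $m$ of order $n$, it is the approximation of a symmetric body within $\mathcal O(\sqrt n)$ by $\mathcal O(n)$ points \cite{Bar}. The closest geometric lower bound we know is the body of Gluskin, Litvak and Tomczak-Jaegermann \cite{GLT}, whose projections of proportional dimension have asymmetry $\Omega(\sqrt{n/\log n})$. A simplex gives the lower bound $\Omega(n/m)$. For $m=\sqrt n$, both of these are of order at most $n^{1/2}$, whereas \eqref{main} gives $n^{3/4}$ up to logarithms.

Section~\ref{upper} derives the upper bound, which is a short consequence of known results on volumetric spanners. Section~\ref{lower} contains the lower bound. Section~\ref{rank} treats scenario matrices of low rank, and Section~\ref{conc} lists open questions.

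\section{Approximation in Terms of the Dimension}
\label{upper}

The idea is to add a selection step before the averaging of \cite{CG}. We look for a short list of scenarios whose regrets bound every other regret through their Euclidean norm. Such lists are the volumetric spanners of Hazan and Karnin \cite{HK}. The following version is due to Bhaskara, Mahabadi and Vakilian \cite[Lemma~3.1 and Corollary~3.5]{BMV}, building on \cite{MSTX}. We recall the argument.

\begin{lemma}\label{spanner}
Let $v_1,\dots,v_K$ span a space of dimension $d\ge1$. There are indices $i_1,\dots,i_{2d}$, not necessarily distinct, such that every $v_i$ can be written as $\sum_k a_kv_{i_k}$ with $\sum_ka_k^2\le1$. For rational input, they can be found in polynomial time.
\end{lemma}
\begin{proof}
Work in the span. Start from a list for which $H=\sum_kv_{i_k}v_{i_k}^t$ is invertible, and replace single entries as long as this multiplies $\det H$ by more than $1+1/(2d)$. With a greedy start, $\mathcal O(d^2\log(2d))$ replacements occur \cite[Lemma~3.1]{BMV}.

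Let $h(v,w)=v^tH^{-1}w$. Replacing $v_{i_k}$ by $v=v_i$ multiplies the determinant by
\[ \big(1-h(v_{i_k},v_{i_k})\big)\big(1+h(v,v)\big)+h(v_{i_k},v)^2 .\]
Summing over $k$ for the final list gives $d(1+h(v,v))+h(v,v)\le 2d+1$, that is, $h(v,v)\le1$. The coefficients $a_k=h(v_{i_k},v)$ represent $v$ and satisfy $\sum_ka_k^2=h(v,v)$.
\end{proof}

\begin{theorem}\label{thmupper}
Suppose that the vectors $v_i=(c_i,opt(c_i))$ span a space of dimension at most $d$, which always holds for $d=n+1$. For every $m\le d$ there is an $m$-aggregation with
\[ \max_{j}\ip{\lambda^j}{r_x}\le\max_i r_x(i)\le\frac{3d}{\sqrt m}\max_j\ip{\lambda^j}{r_x}\qquad\text{for all }x\in\X. \]
It can be computed from the $v_i$ in polynomial time. Every $\beta$-approximation for (A) is then a $(3\beta d/\sqrt m)$-approximation for the original problem. The same holds for min-max with $v_i=c_i$.
\end{theorem}
\begin{proof}
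We may assume that some $v_i$ is nonzero. Split the positions of the list from Lemma~\ref{spanner} into at most $m$ groups $S_j$ of size at most $\lceil 2d/m\rceil\le 3d/m$. Let $\lambda^j$ average over $S_j$, repeating a group if there are fewer than $m$.

The first inequality is clear. For the second, note that $r_x(i)$ is nonnegative and is a linear function of $v_i$. By the Cauchy--Schwarz inequality,
\[ r_x(i)^2\le\sum_kr_x(i_k)^2\le\sum_j\Big(\sum_{k\in S_j}r_x(i_k)\Big)^2\le m\Big(\frac{3d}m\Big)^2\max_j\ip{\lambda^j}{r_x}^2 .\]
To obtain the guarantee, apply the second inequality to the computed solution and the first to an optimal one. For min-max, use $c_i^tx$ in place of $r_x(i)$.
\end{proof}

A balanced grouping of all $K$ scenarios gives the factor $\lceil K/m\rceil$ as in \cite{CG}, because each regret is at most the sum over its group. This proves the upper bound in \eqref{main}. Taking $\beta=2$ and $m=\lceil36/\varepsilon^2\rceil$ gives a counterpart of the $(\varepsilon K)$-approximation of \cite{CG}.

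\begin{corollary}\label{coreps}
Suppose that the nominal problem is solvable in polynomial time, and that (A) has a polynomial-time 2-approximation for each fixed $m$. For every fixed $\varepsilon>0$, there is a polynomial-time $(\varepsilon d)$-approximation for min-max regret with any number of scenarios, where $d\ge\lceil36/\varepsilon^2\rceil$ is as in Theorem~\ref{thmupper}.
\end{corollary}

\section{A Lower Bound for Min-Max Regret}
\label{lower}

For every aggregation, we have to find a solution that has large regret in some scenario but small regret in all $m$ averages. We first describe the idea informally, ignoring logarithms.

Cover $[K]$ by $n$ random blocks, so that each scenario lies in $\sqrt m$ of them. The average of the indicator vectors of the blocks through a scenario $y$ equals $1$ at $y$, and has mean $\sqrt m/n$. This alone is not enough. An aggregation can pick $n/\sqrt m$ scenarios that meet most blocks and give each of them weight $m^{3/2}/n$. It then sees the value $m/n$. However, a regret vector may be a sum with negative terms, as long as the total is nonnegative. We use this to cancel the entry at each heavily weighted scenario, at the price of small positive entries elsewhere. If the scenario has weight $Lm/n$, these entries are spread over about $L$ further random sets. Each dyadic value of $L$ needs only about $n$ variables.

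We write $e_z$ for the $z$th unit vector in $\R^K$ and $\one_C$ for the indicator vector of $C\subseteq[K]$. For $\nu\in\R^K$, let $\nu(C)=\sum_{y\in C}\nu(y)$. The first lemma turns vectors as above into an instance.

\begin{lemma}\label{instance}
Let $K\ge2$ and $\gamma>0$, and let each of $a_1,\dots,a_p\in\R^K$ be either nonnegative or nonpositive. Suppose that for every $m$-aggregation, some subset of these vectors has a sum $\psi$ with
\[ \psi\ge0,\qquad\max_i\psi(i)\ge1,\qquad\ip{\lambda^j}{\psi}<\gamma\quad\text{for all }j\in[m]. \]
Then $\alpha(n,K',m)\ge1/\gamma$ for all $n\ge p+3$ and $K'\ge K$.
\end{lemma}
\begin{proof}
We may assume $\gamma<1$. Let $A$ have the columns $a_1,\dots,a_p,e_1,e_2,\gamma\one_{[K]}$, and take its rows as scenarios. Let $x^*$ select only the last column, and set
\[ \X=\{x^*\}\cup\big\{x\in\{0,1\}^{p+3}: Ax\ge0,\ \max_i(Ax)(i)\ge1\big\}. \]
Both $e_1$ and $e_2$ occur as vectors $Ax$ with $x\in\X$. Hence all scenarios have optimal value $0$, and $r_x=Ax$. The maximum regret of $x^*$ is $\gamma$, and that of any other solution is at least $1$. By assumption, for every aggregation some solution is strictly cheaper than $x^*$ in all $m$ aggregated scenarios. So $x^*$ is never optimal for (A).

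To make the costs nonnegative, substitute $1-x_k$ for each variable $x_k$ with a nonpositive column, and drop the resulting constant in each scenario. This changes no regret. Finally, add variables that are fixed to zero, and copies of a scenario, to reach $n$ and $K'$.
\end{proof}

Next we collect the properties of random sets that we need. Let $q$ divide $K$. An \emph{$(L,q)$-system} consists of $L$ partitions of $[K]$, each into $q$ \emph{cells} of size $K/q$. Cells of different partitions count as distinct. For $\nu\in\R^K_{\ge0}$ and a threshold $\tau>0$, define
\[ F_{\nu,\tau}(z)=\sum_{C\ni z}\min\{\nu(C\setminus\{z\}),\tau\}, \]
where the sum runs over the $L$ cells containing $z$. The following lemma rests on a union bound of the kind used for expanders in sparse recovery (see \cite{BGIKS}).

\begin{lemma}\label{system}
Let $q$ divide $K$, let $L\ge1$, and let $\Lambda\ge2$. There is an $(L,q)$-system with the following property. Let $M,\tau>0$ satisfy $\tau K\ee^{-\Lambda}\le M$, let $\nu\in\R^K_{\ge0}$ satisfy $\nu([K])\le M$, and set $\theta=2ML/q+\Lambda\tau$.
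\begin{itemize}
\item[(a)] All but at most $2M/\tau$ elements $z$ satisfy both $\nu(z)\le\tau$ and $F_{\nu,\tau}(z)\le15\theta$.
\item[(b)] If $\nu(z)\le\tau$ for all $z$, then at most $8\theta M/\tau^2$ cells $C$ have $\nu(C)>2\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
For disjoint $Z,B\subseteq[K]$, let $I(Z,B)$ count the pairs $(z,C)$ such that $z\in Z$ and $C$ is a cell that contains $z$ and meets $B$. We first find a system with
\begin{equation}\label{expand}
I(Z,B)\le\frac{2L}q|Z||B|+\Lambda(|Z|+|B|)+2K\ee^{-\Lambda}
\end{equation}
for all disjoint $Z,B$. This is trivial if one of the sets is empty or if $|B|\ge q$, so consider another pair.

Generate the partitions independently, each by a uniformly random bijection from $[K]$ to $K$ slots that are grouped into $q$ cells. In one partition, condition on the slots of $B$. Of the $K-|B|$ other slots, at most $|B|(K/q-1)$ lie in cells meeting $B$. As $|B|<q$, this is a fraction of at most $|B|/q$. The number $Y$ of elements of $Z$ in these slots is hypergeometric. Its expectation under a convex function is at most that of the corresponding binomial variable \cite[Theorem~4]{Hoe}, so
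\[ \E\,\ee^Y\le\big(1+(\ee-1)|B|/q\big)^{|Z|}\le\exp(2|Z||B|/q). \]
By independence and Markov's inequality, \eqref{expand} fails for this pair with probability at most $\exp(-\Lambda(|Z|+|B|)-2K\ee^{-\Lambda})$. The sum over all pairs of nonempty sets is less than
\[ (1+\ee^{-\Lambda})^{2K}\exp(-2K\ee^{-\Lambda})\le1. \]
Hence we can fix a system that satisfies \eqref{expand}.

Now let $\nu$ be given, and write $F=F_{\nu,\tau}$. Let $Z$ be the set of all $z$ with $\nu(z)\le\tau$ and $F(z)>5\theta$. Put each $y\in[K]$ into a random set $B$ independently with probability $1-\exp(-\nu(y)/\tau)$. Then $\E|B|\le M/\tau$. For $z\in Z$ and $C\ni z$, the probability that $z\notin B$ and that $C$ meets $B$ is
\[ \ee^{-\nu(z)/\tau}\big(1-\ee^{-\nu(C\setminus\{z\})/\tau}\big)\ge\frac{\min\{\nu(C\setminus\{z\}),\tau\}}{5\tau}, \]
since $\ee^{-1}(1-\ee^{-1})>1/5$. Apply \eqref{expand} to $Z\setminus B$ and $B$, take expectations, and multiply by $5\tau$. This gives $\sum_{z\in Z}F(z)\le5\theta|Z|+5\Lambda M+10M$, and therefore
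\begin{equation}\label{excess}
\sum_{z:\,\nu(z)\le\tau}\max\{F(z)-5\theta,0\}\le10\Lambda M .
\end{equation}

At most $M/\tau$ elements have $\nu(z)>\tau$. By \eqref{excess}, at most $\Lambda M/\theta\le M/\tau$ of the others have $F(z)>15\theta$. This proves (a).

In (b), a cell with $\nu(C)>2\tau$ contributes $\tau$ to $F(z)$ for each $z\in C$. It thus contributes more than $2\tau^2$ to $\sum_z\nu(z)F(z)$. By \eqref{excess}, this sum is at most $5\theta M+10\Lambda M\tau\le15\theta M$.
\end{proof}

We now fix the parameters of the construction. Let $m$ be a power of four that exceeds a sufficiently large absolute constant, and let $u=\sqrt m$. Let $\Lambda$, $N$ and $K$ be powers of two with
\begin{equation}\label{param}
3\log m\le\Lambda<6\log m,\qquad u\le N\le K\le Nu .
\end{equation}
We will use Lemma~\ref{system} only with this $\Lambda$, with $M\ge1$, and with $\tau\le m^2/N$. As $\ee^{-\Lambda}\le m^{-4}$, its condition $\tau K\ee^{-\Lambda}\le M$ always holds.

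The \emph{scales} are the powers of two $L$ with $64\Lambda\le L\le u$. There are at most $\log u\le\Lambda/6$ of them. For each scale $L$, fix an $(L,N/L)$-system from Lemma~\ref{system}. It has $N$ cells, each of size $KL/N\le m$.

A Hamming ball of radius $\Lambda$ covers a fraction of at most $\ee^{-\Lambda/2}\le1/m$ of $\{0,1\}^{4\Lambda}$, by Hoeffding's inequality. The greedy Gilbert--Varshamov argument therefore gives $m$ words with pairwise distance at least $\Lambda$. Label the elements $y$ of each cell $C$ by distinct words $\sigma_C(y)$ among these. For $z\in C$, define $\xi_{z,C}\in\R^K$ by
\[ \xi_{z,C}(y)=\frac{\operatorname{dist}(\sigma_C(y),\sigma_C(z))}{\Lambda}-1\quad\text{for }y\in C,\qquad\xi_{z,C}(y)=0\quad\text{for }y\notin C. \]
This vector equals $-1$ at $z$, and its other entries on $C$ lie in $[0,3]$.

A \emph{substitute} for $z$ is either the vector $e_z$, or a vector
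\begin{equation}\label{subst}
g_z=e_z+\frac2L\sum_{C\in\cC}\xi_{z,C},
\end{equation}
where $L$ is a scale and $\cC$ consists of $L/2$ of the cells of scale $L$ that contain $z$. The vector \eqref{subst} vanishes at $z$, so all substitutes are nonnegative. The next lemma is the central step. It shows that, whatever the weights, almost every scenario has a substitute that is small in all aggregated scenarios.

\begin{lemma}\label{flatten}
Let an $m$-aggregation be given, and let $W=\sum_j\lambda^j$. There are a set $R\subseteq[K]$ with $|R|\le N/(2u)$ and substitutes $g_z$ for all $z\notin R$ such that, for every $j\in[m]$,
\[ \max_{z\notin R}\ip{\lambda^j}{g_z}\le10^5\Lambda\frac mN\qquad\text{and}\qquad\sum_{z\notin R}\ip{\lambda^j}{g_z}\le10^3\Lambda. \]
Moreover, every $z$ with $W(z)\le2m/N$ lies outside $R$ and has $g_z=e_z$.
\end{lemma}
\begin{proof}
We go through the scales in increasing order. On reaching scale $L$, the set $R_L$ of elements without a substitute will satisfy $|R_L|\le N/L$. To begin, set $g_z=e_z$ whenever $W(z)\le64\Lambda m/N$. These elements satisfy the first bound and contribute at most $1$ to the sum. Since $W([K])=m$, at most $N/(64\Lambda)$ elements remain.

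At scale $L$, let
\[ w=Lm/N,\qquad\tau=256w,\qquad\nu=W+w\one_{R_L}. \]
Apply Lemma~\ref{system}(a) to $\nu$ with $M=2m$. Here
\[ \theta=4Lw+\Lambda\tau=(L/64+\Lambda)\tau\le L\tau/32. \]
Apply it also to each $\lambda^j$ with $M=1$, where $\theta=2L^2/N+\Lambda\tau\le2\Lambda\tau$. Together, these $m+1$ applications have at most $6m/\tau\le N/(2L)$ exceptions. Let $R_{2L}$ consist of the exceptions that lie in $R_L$.

Every $z\in R_L\setminus R_{2L}$ satisfies
\[ \nu(z)\le\tau,\qquad F_{\nu,\tau}(z)<L\tau/2,\qquad F_{\lambda^j,\tau}(z)\le30\Lambda\tau\quad\text{for all }j. \]
A cell $C\ni z$ with $\nu(C)>2\tau$ contributes $\tau$ to $F_{\nu,\tau}(z)$. So we can choose a set $\cC_z$ of $L/2$ cells that contain $z$ and have $\nu(C)\le2\tau$. Define $g_z$ by \eqref{subst}. Since $\lambda^j(C)\le2\tau$ for these cells,
\begin{equation}\label{load}
\ip{\lambda^j}{g_z}\le\frac6L\sum_{C\in\cC_z}\lambda^j(C\setminus\{z\})\le\frac{12}LF_{\lambda^j,\tau}(z)\le\frac{360\Lambda\tau}L\le10^5\Lambda\frac mN .
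\end{equation}

A cell with $\nu(C)\le2\tau$ contains at most $2\tau/w=512$ elements of $R_L$. Furthermore, the values $\lambda^j(C)$ sum to $L$ over all cells of scale $L$. The first inequality in \eqref{load} hence gives
\[ \sum_{z\in R_L\setminus R_{2L}}\ip{\lambda^j}{g_z}\le\frac6L\cdot512\cdot L=3072. \]
After the last scale, set $R=R_{2u}$. The total sum is at most $1+3072\Lambda/6\le10^3\Lambda$.
\end{proof}

It remains to create one large entry. Let $s=\Lambda^2u$ and $q=N\Lambda/u$. The number $q$ is a power of two between $1$ and $N$, so it divides $K$. Fix an $(s,q)$-system from Lemma~\ref{system}, and call its $N\Lambda^3$ cells \emph{blocks}. From now on, the word cell refers only to the systems of the scales. Note that all systems and labels are chosen before the aggregation.

\begin{lemma}\label{peak}
For every $m$-aggregation, there are a set $\cS$ of $s/2$ blocks and substitutes $g_z$ for their elements such that the nonnegative vector
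\[ \psi=\frac2s\sum_{B\in\cS}\sum_{z\in B}g_z \]
satisfies $\max_i\psi(i)\ge1$ and $\ip{\lambda^j}{\psi}<2\cdot10^7\,m/K$ for all $j\in[m]$.
\end{lemma}
\begin{proof}
Take $W$, $R$ and $g_z$ from Lemma~\ref{flatten}. Let $\mu^j(z)=\ip{\lambda^j}{g_z}$ for $z\notin R$, and $\mu^j(z)=0$ for $z\in R$. We apply Lemma~\ref{system} to the blocks and to each $\mu^j$, with
\[ M=10^3\Lambda,\qquad\tau=10^5\Lambda m/N. \]
All entries of $\mu^j$ are at most $\tau$. We have $mM/\tau=N/100$, and $s/q=\Lambda m/N$ gives $\theta\le2\Lambda\tau$.

Call a block $B$ \emph{bad} if it meets $R$, or if $\mu^j(B)>2\tau$ for some $j$. At most $s|R|\le N\Lambda^2/2$ blocks are of the first kind. By Lemma~\ref{system}(b), at most $16\Lambda mM/\tau\le N\Lambda/2$ are of the second kind. So at most a fraction $1/\Lambda$ of the blocks is bad. All blocks have the same size, and hence an element lies in at most $s/\Lambda$ bad blocks on average. We exclude three types of elements $y$.
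\begin{itemize}
\item At most $2K/\Lambda\le K/10$ elements lie in more than $s/2$ bad blocks.
\item By Lemma~\ref{system}(a), at most $2mM/\tau\le K/50$ elements have $F_{\mu^j,\tau}(y)>30\Lambda\tau$ for some $j$.
\item At most $K/2$ elements have $W(y)>2m/K$.
\end{itemize}
Choose an element $y$ that is not excluded, and let $\cS$ consist of $s/2$ blocks that contain $y$ and are not bad. These blocks avoid $R$, so $\psi$ is defined. As $W(y)\le2m/K\le2m/N$, we have $g_y=e_y$. This gives $\psi(y)\ge1$ and $\mu^j(y)\le2m/K$. Since $\mu^j(B)\le2\tau$ for $B\in\cS$,
\[ \ip{\lambda^j}{\psi}=\frac2s\sum_{B\in\cS}\mu^j(B)\le\mu^j(y)+\frac4sF_{\mu^j,\tau}(y)\le\frac{2m}K+\frac{120\Lambda\tau}s=\frac{2m}K+1.2\cdot10^7\,\frac uN . \]
Finally, $u/N\le m/K$ by \eqref{param}.
\end{proof}

The vector $\psi$ depends on the aggregation. However, all vectors that arise in this way can be encoded with a common set of few binary variables, which yields the lower bound.

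\begin{theorem}\label{thmlower}
There is an absolute constant $\kappa>0$ such that, for all $K\ge1$ and $1\le m\le n$,
\[ \alpha(n,K,m)\ge\kappa\min\Big\{\frac Km,\ \frac n{\sqrt m\,\log^3(2m)}\Big\}. \]
\end{theorem}
\begin{proof}
First let the parameters be as in \eqref{param}. For a cell $C$ and $b\in[4\Lambda]$, let $C_b$ be the set of all $y\in C$ with $\sigma_C(y)_b=1$. We call the sets $C$ and $C_b$ \emph{basic}, and count them separately for each cell and each $b$. There are at most $(\Lambda/6)N(4\Lambda+1)\le N\Lambda^2$ of them. For $z\in C$ and $\sigma=\sigma_C(z)$, we have
\begin{equation}\label{basic}
\Lambda\xi_{z,C}=\Big(\sum_b\sigma_b-\Lambda\Big)\one_C+\sum_b(1-2\sigma_b)\one_{C_b}.
\end{equation}
The coefficients are integers of absolute value at most $3\Lambda$.

Consider a vector $\psi$ from Lemma~\ref{peak}. Let $k_z\le s/2$ be the number of blocks in $\cS$ that contain $z$. Then
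\[ \psi=\frac2s\sum_{B\in\cS}\one_B+\frac2{su\Lambda}\sum_zk_z\frac{2u}{L_z}\sum_{C\in\cC_z}\Lambda\xi_{z,C}, \]
where $z$ runs over the elements with a substitute of the form \eqref{subst}, at scale $L_z$ and with cells $\cC_z$. Each $2u/L_z$ is an integer, and each cell has at most $m$ elements. By \eqref{basic}, the sum over $z$ is therefore an integer combination of indicator vectors of basic sets, with coefficients of absolute value at most
\[ m\cdot\frac s2\cdot2u\cdot3\Lambda=3\Lambda^3m^2<m^3\le2^\Lambda. \]
Every such coefficient is a sum of distinct members of $T=\{1,2,\dots,2^{\Lambda-1},-2^\Lambda\}$. Hence $\psi$ is the sum of a subset of the fixed family
\[ \frac2s\one_B\quad(B\text{ a block}),\qquad\frac{2t}{su\Lambda}\one_D\quad(D\text{ basic},\ t\in T). \]
This family has $p\le N\Lambda^3+N\Lambda^2(\Lambda+1)\le3N\Lambda^3-3$ members. Lemmas~\ref{instance} and~\ref{peak} now give
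\begin{equation}\label{special}
\alpha(n,K',m)\ge\frac K{2\cdot10^7\,m}\qquad\text{for all }n\ge3N\Lambda^3\text{ and }K'\ge K.
\end{equation}

Now let $K$ and $m\le n$ be arbitrary, and set $K_0=\min\{K,n-3\}$. If $K_0\ge2$, apply Lemma~\ref{instance} to the unit vectors of $\R^{K_0}$ with $\gamma=2m/K_0$. This is possible because some element has total weight at most $m/K_0$. Together with $\alpha\ge1$, we obtain
\[ \alpha(n,K,m)\ge\min\{K,n\}/(6m). \]
This proves the theorem if $K\le n$, or if $m$ is below an absolute constant.

Otherwise, round $m$ up to a power of four $m'<4m$, and define $u$ and $\Lambda$ for $m'$. Let $N$ be the largest power of two with $3N\Lambda^3\le n$. Then $N>n/(6\Lambda^3)\ge m'/(24\Lambda^3)\ge u$, as $m$ is large. Let $K_1$ be the largest power of two that is at most $\min\{K,Nu\}$. Since $K>n\ge N$, the numbers $m',\Lambda,N,K_1$ satisfy \eqref{param}. Aggregated scenarios may be repeated, so $\alpha$ is nonincreasing in $m$, and \eqref{special} yields
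\[ \alpha(n,K,m)\ge\frac{K_1}{2\cdot10^7\,m'}\ge\frac1{4\cdot10^7}\min\Big\{\frac K{m'},\ \frac n{6\Lambda^3\sqrt{m'}}\Big\}. \]
The claim follows from $m'<4m$ and $\Lambda<6\log m'$.
\end{proof}

The instance has two further properties whenever the bound exceeds $1$. First, it does not depend on the weights. Randomizing them, or solving (A) for many adaptively chosen aggregations and keeping the best solution, therefore does not help. Second, a bad solution is cheaper than $x^*$ in each aggregated scenario separately. The bound thus holds for any offsets $b_j$, including the ordinary regret offsets $b_j=opt(\overline c_j)$.

\section{Scenario Matrices of Low Rank}
\label{rank}

If costs depend linearly on a few factors, the scenarios span a space of small dimension $d$, however many variables there are. With respect to this parameter, our bounds apply to both robust counterparts.

\begin{corollary}\label{corrank}
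Let $m\le d$, and consider instances with any number of variables whose $K$ scenarios span a space of dimension at most $d$. For min-max as well as for min-max regret, the best guarantee of $m$-aggregations lies between
\[ \kappa\min\Big\{\frac Km,\ \frac d{\sqrt m\,\log^3(2m)}\Big\}\qquad\text{and}\qquad\min\Big\{\Big\lceil\frac Km\Big\rceil,\ \frac{3(d+1)}{\sqrt m}\Big\}. \]
The lower bound holds for the problem of choosing one of at most $2^d$ items, and hence for shortest path, spanning tree and selection.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thmupper} and balanced grouping. For the lower bound, we may assume that it exceeds $1$. Take the instance of Theorem~\ref{thmlower} with $n=d$. Its regret vectors are $r_x=Ax$, where the matrix $A$ from Lemma~\ref{instance} has at most $d$ columns. Create an item, or a parallel edge, for each $x\in\X$, with cost $r_x(i)$ in scenario $i$. The new cost matrix is nonnegative and has rank at most $d$. Every scenario has optimal value $0$, so both objectives coincide with the maximum regret in the old instance. The same is true after aggregation.
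\end{proof}

The result can also be read as an $m$-point version of the Minkowski--Radon theorem. That theorem says that a nonnegative affine function on a convex body in $\R^d$ is at most $d+1$ times its value at the centroid.

\begin{corollary}\label{corgeo}
Let $m\le d$. Every polytope $P\subset\R^d$ contains points $p_1,\dots,p_m$ such that
\[ \max_Pf\le\frac{3(d+1)}{\sqrt m}\max_jf(p_j) \]
for all affine functions $f$ that are nonnegative on $P$. For some polytope in $\R^d$, no $m$ of its points achieve a factor below $\kappa d/(\sqrt m\log^3(2m))$.
\end{corollary}
\begin{proof}
For the first claim, apply the proof of Theorem~\ref{thmupper} to the vectors $(v,1)$, where $v$ runs over the vertices of $P$. The second claim is trivial unless the factor exceeds $1$. In that case, let $P$ be the convex hull of the rows of the matrix $A$ in the instance of Theorem~\ref{thmlower}, with $n=d$ and $K\ge d\sqrt m$. Any $m$ points of $P$ come from an $m$-aggregation. The corresponding vector $\psi=Ax$ defines the function $f(p)=p^tx$. It is nonnegative on $P$, has maximum at least $1$, and is below $\gamma$ at all $m$ points.
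\end{proof}

\section{Conclusions}
\label{conc}

For $m\le n$, we have determined up to a factor $\mathcal O(\log^3(2m))$ how well $m$ convex combinations of scenarios approximate a general binary min-max regret problem. Doubling $m$ halves the guarantee while $K$ is below roughly $n\sqrt m$. For larger $K$, it takes roughly four times as many aggregated scenarios to do so. In particular, for fixed $\varepsilon\in(0,1)$, large $n$ and unbounded $K$, a guarantee of $\varepsilon n$ is possible with $\mathcal O(\varepsilon^{-2})$ aggregated scenarios, and it requires $\Omega(\varepsilon^{-2}/\log^6(2/\varepsilon))$ of them.

Our lower bound concerns the aggregation method and is not a statement about computational hardness. Its constants are far from practical, and we do not know whether the logarithmic factor can be removed. In terms of the number of variables, the bound uses a specially constructed feasible set and is proved for regret only, so better guarantees for particular problems are not excluded. It is also open whether the bound extends to reduced scenarios that lie outside the convex hull of the original ones and are chosen without knowledge of the feasible set.

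\end{document}
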